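# A Short Proof of the Generalized AGM Postulates for Multi-Agent Full-Meet Revision

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Thielscher and Son's theorem that full-meet revision of a single multi-agent Kripke model satisfies their generalized AGM postulates. The proof records the first-degree beliefs of all agents in one set, on which expansion acts as intersection. It applies to arbitrary Kripke models and arbitrary first-degree inputs. As in the original proof, Extensionality compares equivalent inputs for the same agent. We also settle its literal, cross-agent reading: full meet satisfies it exactly when the agents' beliefs are all consistent or all inconsistent, and in any other state no operator can satisfy it together with the remaining postulates.

## 1 Introduction

In epistemic planning, what several agents believe about the world and about each other is usually stored in one pointed Kripke model. When an agent learns something that contradicts her beliefs, that model has to be revised, and criteria are needed for judging the result.

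For a single agent, the standard criteria are the *AGM postulates* of Alchourrón, Gärdenfors, and Makinson (1985), to which Darwiche and Pearl (1997) added the *DP postulates* for iterated revision. The most elementary AGM operator is *full meet* (Alchourrón and Makinson 1982). Grove (1988) and Katsuno and Mendelzon (1991) showed how to treat such operators through sets of possible worlds. Grimaldi, Martinez, and Rodriguez (2026) develop this approach with worlds taken from an arbitrary set.

For several agents, Aucher (2010) transfers AGM theory by generalizing the notion of a possible world, and Caridroit et al. (2015) study private expansion and revision of Kripke models. Thielscher and Son (2026), henceforth TS, formulate nine generalized AGM postulates for a single pointed model. Their Theorem 1 says that a multi-agent version of full meet satisfies all nine. Their proof, the only one we know of, rests on three lemmas about expansion. It distinguishes the revising agent from the others and consistent from inconsistent expansions, and it handles Superexpansion in three cases by computing with deductive closures.

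In this paper, *we derive the theorem from a single identity between sets of agent–valuation pairs*. The identity covers all agents at once, whether or not their beliefs are consistent. It turns Superexpansion and Subexpansion into the two directions of one comparison. The underlying idea of nested sets of possibilities is Grove's. Our contribution is the encoding that makes it apply to the operator of TS. We use neither a representation theorem nor any lemma of TS.

The proof consists of Lemma 1 and Theorem 1. The later results are supplements. They concern the cross-agent reading of Extensionality, iterated revision, and the two event-based operators of TS.

## 2 Background

We first fix the notation.

**Dynamic Epistemic Reasoning.** Let $\mathcal A$ be a finite non-empty set of agents and $\mathcal P$ a set of propositions. *Belief formulas* are built from $\mathcal P$ with Boolean connectives and operators $\mathbf B_a$ for $a\in\mathcal A$. The letters $\varphi,\psi$ always denote *proposition formulas*, which contain no belief operator.

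A *state* $X=(M,s)$ consists of a Kripke model $M=\langle W,\{R_x\}_{x\in\mathcal A},\pi\rangle$ and a world $s\in W$. Here $\pi:W\to2^{\mathcal P}$ assigns valuations, and each $R_x$ is an arbitrary binary relation on $W$. We write $R_x(w)$ for the set of $x$-successors of $w$. A formula $\mathbf B_x\theta$ holds at $w$ iff $\theta$ holds throughout $R_x(w)$.

**Consequence.** We write $\vdash\theta$ if $\theta$ holds in all states. The set $Cn(\Gamma)$ consists of the formulas that hold in every state satisfying $\Gamma$.

## 3 Multi-agent Belief Revision: Basic Concepts

All concepts in this section other than profiles and witnesses are those of TS.

**Belief sets.** The *belief set* $K_X$ contains all belief formulas true in $X$. Agent $a$ is *consistent* in $X$ if $\mathbf B_a\bot\notin K_X$, that is, if $R_a(s)\ne\emptyset$.

**Subset relation.** Formulas $\mathbf B_a\varphi$ are called *first-degree*, and we denote them by $\alpha,\beta,\gamma$. We write $K_X\sqsubseteq K_Y$ if every first-degree formula in $K_X$ is in $K_Y$. (TS use the symbol $\subseteq$, which we keep for ordinary inclusion.)

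**Minimal belief sets.** The model $M_\emptyset$ has the set of worlds $2^{\mathcal P}$. Each world is its own valuation, and every agent's relation is universal. For $X=(M,s)$, let $X_\emptyset=(M_\emptyset,\pi(s))$.

**Expansion.** The state $X+\mathbf B_a\varphi=(M',s')$ contains each $w\in W$, a replica $w^r$ of each $w\in W$, and a new world $s'$. Both $w$ and $w^r$ have valuation $\pi(w)$, and $s'$ has valuation $\pi(s)$. Put $R_a(w|\varphi)=\{u\in R_a(w)\mid\pi(u)\models\varphi\}$. The successor sets in $M'$ are:

| | from $w$ | from $w^r$ | from $s'$ |
|---|---|---|---|
| agent $a$ | $R_a(w)$ | $R_a(w\vert\varphi)^r$ | $R_a(s\vert\varphi)^r$ |
| agent $x\neq a$ | $R_x(w)$ | $R_x(w)^r$ | $R_x(s)$ |

**Revision.** A *revision operator* maps a state $X$ and a first-degree formula $\alpha$ to a state $X*\alpha$. When $K=K_X$, we write $K*\alpha$ and $K+\alpha$ for the belief sets of $X*\alpha$ and $X+\alpha$, and likewise for successive operations.

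**Profiles.** Let $U=\mathcal A\times2^{\mathcal P}$. We define the *profile* of a state, and the set of pairs that a first-degree formula allows, by

$$
\|X\|=\{(x,\pi(w))\mid x\in\mathcal A,\ w\in R_x(s)\},
$$

$$
[\mathbf B_a\varphi]=\{(x,v)\in U\mid x\ne a\ \text{ or }\ v\models\varphi\}.
$$

A *witness* for $\mathbf B_a\varphi$ is a pair $(a,v)$ with $v\models\varphi$. Every witness for $\alpha$ lies in $[\alpha]$. Note also that $\|X_\emptyset\|=U$, and that an agent is consistent in $X$ iff she occurs in some pair of $\|X\|$.

**Lemma 1.** *Let $X,Y$ be states and $\alpha=\mathbf B_a\varphi$.*

1. *$\alpha\in K_X$ iff $\|X\|\subseteq[\alpha]$. Hence $\|Y\|\subseteq\|X\|$ implies $K_X\sqsubseteq K_Y$.*
2. *$\mathbf B_a\neg\varphi\notin K_X$ iff $\|X\|$ contains a witness for $\alpha$.*
3. *$\|X+\alpha\|=\|X\|\cap[\alpha]$.*

*Proof.* The truth of $\varphi$ at a world depends only on its valuation, so items 1 and 2 restate the truth condition for $\mathbf B_a$. Item 3 is the last column of the table. ∎

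## 4 The Generalized AGM Postulates

TS require the following for every $K=K_X$, all agents $a,b$, and all $\varphi,\psi$.

- **Closure:** $K*\mathbf B_a\varphi=Cn(K*\mathbf B_a\varphi)$.
- **Success:** $\mathbf B_a\varphi\in K*\mathbf B_a\varphi$.
- **Inclusion:** $K*\mathbf B_a\varphi\sqsubseteq K+\mathbf B_a\varphi$.
- **Vacuity:** If $\mathbf B_a\neg\varphi\notin K$, then $K+\mathbf B_a\varphi\sqsubseteq K*\mathbf B_a\varphi$.
- **Consistency 1:** If $\varphi$ is satisfiable, then $\mathbf B_a\bot\notin K*\mathbf B_a\varphi$.
- **Consistency 2:** If $\varphi$ is satisfiable and $\mathbf B_b\bot\notin K$, then $\mathbf B_b\bot\notin K*\mathbf B_a\varphi$.
- **Extensionality:** If $\vdash\varphi\leftrightarrow\psi$, then $K*\mathbf B_a\varphi=K*\mathbf B_a\psi$.
- **Superexpansion:** $K*\mathbf B_a(\varphi\wedge\psi)\sqsubseteq(K*\mathbf B_a\varphi)+\mathbf B_a\psi$.
- **Subexpansion:** If $\mathbf B_a\neg\psi\notin K*\mathbf B_a\varphi$, then $(K*\mathbf B_a\varphi)+\mathbf B_a\psi\sqsubseteq K*\mathbf B_a(\varphi\wedge\psi)$.

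The equalities concern entire belief sets, including higher-degree beliefs.

TS display Extensionality in the form

$$
\vdash\mathbf B_a\varphi\leftrightarrow\mathbf B_b\psi\quad\Rightarrow\quad K*\mathbf B_a\varphi=K*\mathbf B_b\psi .
$$

They identify its premise with "$a=b$ and $\vdash\varphi\leftrightarrow\psi$" and prove the version listed above. The premise also holds, however, when $a\neq b$ and $\varphi,\psi$ are tautologies. We call the displayed form *literal Extensionality* and settle it in Theorem 2.

## 5 The Multi-agent Full-Meet Operator

TS define *multi-agent full-meet revision* by

$$
X*_{\rm fm}\mathbf B_a\varphi=
\begin{cases}
X+\mathbf B_a\varphi&\text{if }\mathbf B_a\neg\varphi\notin K_X,\\
X_\emptyset+\mathbf B_a\varphi&\text{otherwise.}
\end{cases}
$$

**Theorem 1** (Thielscher and Son). *The operator $*_{\rm fm}$ satisfies the nine postulates listed in Section 4.*

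*Proof.* Fix $X$. For each first-degree $\alpha$, let $D_\alpha=\|X\|$ if $\|X\|$ contains a witness for $\alpha$, and let $D_\alpha=U$ otherwise. By Lemma 1,

$$
\|X*_{\rm fm}\alpha\|=D_\alpha\cap[\alpha].\tag{1}
$$

Now let $\alpha=\mathbf B_a\varphi$. We use Lemma 1 throughout to pass between profiles and belief sets.

*(Closure, Vacuity, Extensionality)* These follow from the definitions. The belief set of any state is deductively closed. Under the premise of Vacuity, revision is expansion. Replacing $\varphi$ by an equivalent formula changes neither the clause that applies nor the state it produces.

*(Success, Inclusion)* Since $\|X\|\subseteq D_\alpha$, equation (1) gives

$$
\|X+\alpha\|\subseteq\|X*_{\rm fm}\alpha\|\subseteq[\alpha].
$$

*(Consistency 1 and 2)* If $\varphi$ is satisfiable, then $D_\alpha$ contains a witness $(a,v)$ for $\alpha$. It also contains every pair $(b,v')\in\|X\|$ with $b\ne a$. All these pairs lie in $[\alpha]$, hence in $\|X*_{\rm fm}\alpha\|$.

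*(Superexpansion, Subexpansion)* Let $\beta=\mathbf B_a\psi$ and $\gamma=\mathbf B_a(\varphi\wedge\psi)$. Since $[\gamma]=[\alpha]\cap[\beta]$, the profiles to be compared are

$$
\|(X*_{\rm fm}\alpha)+\beta\|=D_\alpha\cap[\gamma]
\qquad\text{and}\qquad
\|X*_{\rm fm}\gamma\|=D_\gamma\cap[\gamma].
$$

Every witness for $\gamma$ is a witness for $\alpha$. Hence $D_\alpha\subseteq D_\gamma$, which gives Superexpansion.

The premise of Subexpansion provides a witness for $\beta$ in $D_\alpha\cap[\alpha]$, that is, a witness for $\gamma$ in $D_\alpha$. So either $D_\alpha=U$ or $D_\alpha=\|X\|=D_\gamma$. Hence $D_\gamma\subseteq D_\alpha$, which gives Subexpansion. ∎

This completes the proof of the main theorem. The next result shows that full meet also satisfies the literal reading of the postulates in every state where any operator does.

**Theorem 2.** *For a state $X$, the following are equivalent:*

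1. *$*_{\rm fm}$ satisfies literal Extensionality at $X$.*
2. *Some operator satisfies Vacuity, Consistency 1, and literal Extensionality at $X$.*
3. *The agents are all consistent or all inconsistent in $X$.*

*Proof.* (1 ⇒ 2) This follows from Theorem 1.

(2 ⇒ 3) Suppose that $a$ is inconsistent and $b$ is consistent. Expansion by $\mathbf B_b\top$ preserves the profile, so Vacuity yields $\mathbf B_a\bot\in K*\mathbf B_b\top$. Consistency 1 yields $\mathbf B_a\bot\notin K*\mathbf B_a\top$. Since $\vdash\mathbf B_a\top\leftrightarrow\mathbf B_b\top$, this contradicts literal Extensionality.

(3 ⇒ 1) Let $\vdash\mathbf B_a\varphi\leftrightarrow\mathbf B_b\psi$. Each singleton $\{(x,v)\}$ is a profile: take one world with valuation $v$ and only an $x$-loop. By Lemma 1, therefore, $[\mathbf B_a\varphi]=[\mathbf B_b\psi]$. If $a=b$, then $\vdash\varphi\leftrightarrow\psi$ and Theorem 1 applies. If $a\ne b$, then $\varphi$ and $\psi$ are tautologies.

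For an expansion by a tautology, consider the map $w\mapsto w$, $w^r\mapsto w$, $s'\mapsto s$. It preserves valuations and sends the $x$-successors of each world onto the $x$-successors of its image. By induction on formulas, such an expansion preserves the whole belief set. Thus both revisions yield $K_X$ if all agents are consistent, and both yield $K_{X_\emptyset}$ if none is. ∎

## 6 Postulates for Iterated Revision

Equation (1) also handles the generalizations by TS of the DP postulates and of Independence (Jin and Thielscher 2007). Let $\alpha=\mathbf B_a\varphi$, $\beta=\mathbf B_b\psi$, $K_1=K*\beta$, and $K_2=(K*\alpha)*\beta$. Write $\doteq$ for $\sqsubseteq$ in both directions.

- **DP1:** If $\vdash\beta\to\alpha$, then $K_2\doteq K_1$.
- **DP2:** If $\vdash\beta\to\mathbf B_a\neg\varphi$, then $K_2\doteq K_1$. *Weak DP2* concludes only $K_2\sqsubseteq K_1$.
- **DP3:** If $\alpha\in K_1$, then $\alpha\in K_2$.
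- **DP4:** If $\mathbf B_a\neg\varphi\notin K_1$, then $\mathbf B_a\neg\varphi\notin K_2$.
- **IN:** If $\mathbf B_a\neg\varphi\notin K_1$, then $\alpha\in K_2$.

**Theorem 3.** *The operator $*_{\rm fm}$ satisfies DP3 and DP4. It satisfies DP1 and weak DP2 when $a=b$. If $|\mathcal P|\geq2$, it violates DP2 and IN.*

*Proof.* Let $Y=X*_{\rm fm}\alpha$. The profiles behind $K_1$ and $K_2$ are $V=D_\beta\cap[\beta]$ and $T=\|Y*_{\rm fm}\beta\|$. There are two cases.

1. $\|Y\|$ contains a witness for $\beta$. Then $T=D_\alpha\cap[\alpha]\cap[\beta]$. The witness lies in $D_\alpha$, so $D_\beta\subseteq D_\alpha$, as in the proof of Subexpansion.
2. $\|Y\|$ contains no such witness. Then $T=[\beta]\supseteq V$. If moreover $V\subseteq[\alpha]$, then $T=V$. Indeed, a witness for $\beta$ in $\|X\|$ would lie in $V$, hence in $\|X\|\cap[\alpha]\subseteq\|Y\|$. So there is none, and $D_\beta=U$.

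*(DP3)* In both cases, $V\subseteq[\alpha]$ implies $T\subseteq[\alpha]$.

*(DP4)* In both cases $V\cap[\alpha]\subseteq T$, so a witness for $\alpha$ in $V$ also lies in $T$.

*(DP1)* For $a=b$, the premise applied to singleton profiles gives $\vdash\psi\to\varphi$. Hence $[\beta]\subseteq[\alpha]$ and $D_\alpha\subseteq D_\beta$, and both cases yield $T=V$.

*(Weak DP2)* For $a=b$, the premise likewise gives $\vdash\psi\to\neg\varphi$. Then $[\alpha]$ contains no witness for $\beta$, so case 2 applies and $V\subseteq T$.

*(DP2, IN)* Let $\{p,q\}$ be the only valuation accessible to $a$ in $X$. For $\alpha=\mathbf B_a\neg p$ and $\beta=\mathbf B_ap$, the formula $\mathbf B_aq$ is in $K_1$ but not in $K_2$, which violates DP2. For $\alpha=\mathbf B_aq$ and $\beta=\mathbf B_a\neg p$, we get $V=T=[\beta]$, which violates IN. ∎

Theorem 2 of TS is stated without the restriction $a=b$, but the restriction cannot simply be dropped. Let $a\neq b$ and $\psi=\top$. DP1 fails for $\varphi=\top$ if $a$ is inconsistent and $b$ is consistent, because then $\mathbf B_a\bot\in K_1\setminus K_2$. Weak DP2 fails at $X_\emptyset$ for $\varphi=\bot$, because then $\mathbf B_a\bot\in K_2\setminus K_1$.

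## 7 Event Model-Based Operators

TS also assert the generalized AGM postulates for two event-based operators, $*_{\rm ev}$ and $*_{\rm rb}$ (their Theorems 3 and 5). We do not reprove these assertions, because they fail as stated.

Take the set of inference rules in their construction to be empty, and let $\varphi$ be a consistent conjunction of literals. Then $*_{\rm rb}$ overwrites every valuation accessible to $a$ with the literals of $\varphi$. The operator $*_{\rm ev}$ does the same whenever $\mathbf B_a\neg\varphi\in K$. Let $\mathcal P=\{p,q,r\}$, and let the valuations accessible to $a$ be $\emptyset$ and $\{q,r\}$.

**Subexpansion fails for $*_{\rm ev}$.** Revision by $\mathbf B_ap$ gives the valuations $\{p\}$ and $\{p,q,r\}$, so $a$ does not believe $\neg q$. After expansion by $\mathbf B_aq$, she believes $r$. Revision by $\mathbf B_a(p\wedge q)$ gives $\{p,q\}$ and $\{p,q,r\}$, where she does not believe $r$.

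**Vacuity fails for $*_{\rm rb}$.** We have $\mathbf B_a\neg q\notin K$ and $\mathbf B_ar\in K+\mathbf B_aq$. Revision by $\mathbf B_aq$ gives $\{q\}$ and $\{q,r\}$, where $a$ does not believe $r$.

Both failures reflect the known difference between world-by-world update and revision (Katsuno and Mendelzon 1992).

## 8 Discussion and Outlook

We obtained the generalized AGM postulates for full meet from equation (1). In Grove's terminology, $\|X\|\subseteq U$ is a system of two spheres, and $D_\alpha$ is the sphere selected by $\alpha$. The selection rule differs from the classical one. A sphere may meet $[\alpha]$ merely through the pairs of other agents, so it is selected by the witnesses for $\alpha$ and only then intersected with $[\alpha]$. Keeping these two roles apart is what lets one calculation serve all agents.

Profiles suffice because the relation $\sqsubseteq$ sees only first-degree beliefs. Postulates that constrain nested beliefs, which TS propose as future work, would need a finer description of states.
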